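# How Many Marginals of a Bayesian Network Must Have a Perfect Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative structure learning builds a Bayesian network one variable at a time. The guarantee for each step assumes that the variables collected so far have a perfect map (P-map), and marginalization can destroy this property. We ask how much of it must survive. If a distribution on $N$ variables has a P-map, then so do at least $2^{N^{2/3-o(1)}}$ of its marginals, and the exponent $2/3$ is optimal. We also count the insertion orders in which every intermediate set has a P-map. The minimum of this count over all networks is $(\ln N+O(\ln\ln N))^N$, although a network may have only one topological order. In the network attaining this bound, almost every subset with a P-map is a dead end, from which the remaining variables cannot be added one at a time without losing the property.

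## 1 INTRODUCTION

A directed acyclic graph (DAG) is a P-map of a distribution when its d-separations are exactly the conditional independencies of that distribution. Marginals need not inherit a P-map. The standard example is $a\to b\leftarrow u\to c\leftarrow d$, where no DAG describes the four variables left after $u$ is hidden (Verma & Pearl, 1990; Richardson & Spirtes, 2002).

Kalantari, Greiner & Ramazi (2025) propose an extension step that adds one variable to a learned structure, assuming that the enlarged set has a P-map. They then learn whole networks by repeating this step from two randomly chosen variables. Repetition imposes the assumption on every prefix of the insertion order. Call a set *representable* if its marginal has a P-map, and call an order *valid* if all its prefixes are representable. How many representable sets, and how many valid orders, must a Bayesian network have?

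Earlier work examines one marginal at a time. Sadeghi (2011, Theorem 3) and Evans (2023, Proposition 4.1) give criteria for a given ancestral graph to be Markov equivalent to a DAG. Work on collapsibility (Kim & Kim, 2006; Xie & Geng, 2009) and removable variables (Mokhtarian et al., 2024) studies when the induced subgraph itself still describes the marginal. That requirement is much stronger: on a directed path, only the $O(N^2)$ intervals meet it. To our knowledge, neither counting question has been studied.

We answer both. The minimum number of representable sets is $2^{N^{2/3}}$, up to a polylogarithmic factor in the exponent (Theorems 1 and 2). The lower bound also shows that every network has a batch of $N^{2/3-o(1)}$ variables that can be added to a suitable starting set in any order, with a P-map at each step. The minimum number of valid orders is $(\ln N+O(\ln\ln N))^N$ (Theorem 3).

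## 2 BACKGROUND

Let $\mathcal G$ be a DAG on a set $\mathcal X$ of $N\ge2$ nodes. Each node counts as its own ancestor and descendant. Two nodes are *comparable* if one is an ancestor of the other. A *chain* is a set of pairwise comparable nodes. A set is *ancestral* if it contains all ancestors of its members.

The *rank* $\rho(u)$ is the largest number of nodes on a directed path ending at $u$. Nodes of equal rank form a *level*. Rank increases along edges, so distinct nodes of a level are incomparable.

**Definition 1 (d-separation).** A path is *active* given $Z$ if its interior non-colliders lie outside $Z$ and each of its colliders has a descendant in $Z$. For $a,b\notin Z$, write $a\perp b\mid Z$ if no path between them is active given $Z$. Two sets are d-separated if each node of one is d-separated from each node of the other.

We use three standard facts (Koller & Friedman, 2009):

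- Every node on an active path is an ancestor of an endpoint or of a member of $Z$.
- Two nodes are d-separated by $\emptyset$ exactly when they have no common ancestor.
- Non-adjacent nodes are d-separated by some set.

For $S\subseteq\mathcal X$, call the nodes outside $S$ *hidden*. A path between $b,c\in S$ is *inducing* if its interior non-colliders are hidden and each of its colliders is an ancestor of $b$ or $c$.

**Lemma 1** (Richardson & Spirtes, 2002, Theorems 4.2 and 4.18). *Form a mixed graph $\mathcal M_S$ on $S$ by joining each pair connected by an inducing path. Direct the edge from ancestor to descendant if the pair is comparable in $\mathcal G$, and make it bidirected otherwise. The m-separations of $\mathcal M_S$ are exactly the d-separations of $\mathcal G$ among subsets of $S$.*

We need this only when $\mathcal M_S$ has no bidirected edge. It is then a DAG, and m-separation is d-separation.

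## 3 REPRESENTABLE MARGINALS

If $\mathcal G$ is a P-map of a distribution, then $S$ is representable exactly when some DAG on $S$ has the same d-separations as $\mathcal G$ among subsets of $S$. This depends only on $\mathcal G$. Every DAG is a P-map of some distribution (Meek, 1995), so we work with graphs throughout. The empty set counts as representable.

**Problem 1.** *Let $R(\mathcal G)$ be the number of representable subsets of $\mathcal X$, and $V(\mathcal G)$ the number of valid orders of $\mathcal X$. Determine their minima $R_N$ and $V_N$ over all DAGs on $N$ nodes.*

We begin with two sufficient conditions and one obstruction.

**Lemma 2.** *A set $S$ is representable if either of the following holds.*

*(a) For every hidden node, its descendants in $S$ form a chain.*

*(b) Some hidden node reaches each $s\in S$ by a directed path whose only node in $S$ is $s$.*

*Proof.* (a) Suppose an inducing path joins incomparable nodes $b,c\in S$. Each node on it is an ancestor of a collider or an endpoint, hence of $b$ or $c$. Walk from $b$ to $c$, and consider the edge following the last ancestor of $b$. One end of this edge is an ancestor of $b$, and the other is an ancestor of $c$. Its tail $u$ is therefore an ancestor of both.

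Since $b$ and $c$ are incomparable, $u$ is an interior node. It is a non-collider, so it is hidden, contradicting (a). Thus $\mathcal M_S$ has no bidirected edge, and Lemma 1 applies.

(b) Take the given paths to distinct nodes $b,c\in S$. Let $u$ be the last node on the first path that also lies on the second. Their remaining parts form a path $b\leftarrow\cdots\leftarrow u\to\cdots\to c$ with hidden interior. No subset of $S\setminus\{b,c\}$ blocks it. Hence a complete DAG on $S$ is a P-map. $\square$

For distinct $b,c\in S$, a *witness* for $(b,c)$ is a node $a\in S\setminus\{b,c\}$ such that
$$a\not\perp b\mid Z\quad\text{and}\quad a\perp c\mid Z\qquad\text{for some }Z\subseteq S\setminus\{a,b,c\}.$$
The next lemma is the usual argument behind the example in Section 1.

**Lemma 3.** *If $b,c\in S$ have a hidden common parent, and both $(b,c)$ and $(c,b)$ have witnesses, then $S$ is not representable.*

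*Proof.* No subset of $S$ separates $b$ from $c$, so they are adjacent in any P-map on $S$. By symmetry, suppose the edge is $b\to c$. Let $a$ be a witness for $(b,c)$, with conditioning set $Z$. The P-map has an active path from $a$ to $b$ given $Z$. Stop this path at $c$ if it visits $c$, and append $b\to c$ otherwise. The result is an active path from $a$ to $c$, a contradiction. $\square$

### 3.1 EVERY NETWORK HAS MANY REPRESENTABLE SETS

Call $T$ a *free batch* if there is a set $A$, disjoint from $T$, such that $A\cup T'$ is representable for every $T'\subseteq T$. Let $K$ be the largest size of a free batch in $\mathcal G$. Then $R(\mathcal G)\ge2^K$.

Call $T$ *convergent* if, for each $u\in T$, the descendants of $u$ in $T$ form a chain. A *branching* is a set $F$ of edges of $\mathcal G$, no two of which enter the same node. The *excess* of a node $u$ in $F$ is
$$g(u)=\max\{\operatorname{outdeg}_F(u)-1,\,0\}.$$
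A tree directed away from its root, with $\ell$ leaves, has total excess $\ell-1$.

**Lemma 4.** *(a) Every convergent set has at most $K$ nodes. (b) For every branching and every node $v$, the descendants of $v$ in $\mathcal G$ have total excess at most $K$.*

*Proof.* (a) Let $T$ be convergent, and let $A$ consist of the nodes with no ancestor in $T$. For $T'\subseteq T$, any node outside $A\cup T'$ is a descendant of some $u\in T$. Its descendants in $A\cup T'$ are descendants of $u$ in $T$, so they form a chain. By Lemma 2(a), $T$ is a free batch.

(b) Let $D$ be the set of descendants of $v$. We may assume $D\ne\{v\}$. Keep the edges of $F$ whose tails lie in $D$. Give each node of $D\setminus\{v\}$ that none of these edges enters one edge from a parent in $D$. This produces a spanning tree of $D$ rooted at $v$, with more than $\sum_{u\in D}g(u)$ leaves. By Lemma 2(b), the leaves form a free batch with $A=\emptyset$. $\square$

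Levels and directed paths are convergent. So there are at most $K$ levels, each with at most $K$ nodes, and $K\ge\sqrt N$. This is the chain–antichain argument of Mirsky (1971). To improve it, we show that a small $K$ forces much branching, and that branching at high rank yields many mutually incomparable long paths.

**Lemma 5.** *Let $I$ be a union of $\lambda$ consecutive levels, with $|I|\ge2K$. Some branching within $I$ has total excess at least $K/(2\lambda)$.*

*Proof.* Start with $U=I$. While some $u\in U$ has two children in $U$, delete the set $D$ of all its descendants in $U$.

Throughout this process, every directed path of $\mathcal G$ between nodes of $U$ stays in $U$. This holds initially because rank increases along paths. It survives a deletion because a path within $U$ that meets $D$ must end in $D$.

Each deleted set $D$ therefore has a spanning tree rooted at $u$ that includes two edges leaving $u$. If the tree has $\ell$ leaves, then $\ell\ge2$ and $|D|\le\ell\lambda$. Its excess is $\ell-1\ge|D|/(2\lambda)$.

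At the end, each node of $U$ has at most one child in $U$. By the property above, $U$ is convergent, so $|U|\le K$. At least $K$ nodes were deleted, and the union of the disjoint trees is the required branching. $\square$

**Lemma 6.** *Every branching satisfies $\sum_u g(u)\rho(u)\le4K^2$.*

*Proof.* We use random selection followed by deletion of conflicts (Alon & Spencer, 2016). For each $u$, fix a directed path $C_u$ with $\rho(u)$ nodes ending at $u$, and let $s_u$ be its first node.

Mark each node $u$ independently with probability $g(u)/(2K)$. Keep $u$ if it is the only marked descendant of $s_u$. By Lemma 4(b), the marking probabilities of these descendants sum to at most $1/2$. Hence $u$ is kept with probability at least $g(u)/(4K)$.

Let $u$ and $u'$ be distinct kept nodes. No node of $C_u$ is an ancestor of a node of $C_{u'}$, since otherwise $u'$ would be a descendant of $s_u$. The paths of the kept nodes are thus disjoint, and their union is convergent. Taking expectations in Lemma 4(a) gives $\sum_u\rho(u)g(u)/(4K)\le K$. $\square$

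**Theorem 1.** *Every DAG on $N\ge2$ nodes has a free batch of size at least*
$$\frac{N^{2/3}}{6\,(\ln(N+1))^{1/3}}.$$
*In particular, $\log_2R_N$ is at least this quantity.*

*Proof.* Go through the levels in increasing rank, closing a band as soon as it holds at least $2K$ nodes. This gives bands $I_1,\dots,I_t$, each with fewer than $3K$ nodes, and leaves fewer than $2K$ nodes over. Thus
$$N<3K(t+1),\qquad t\le K. \tag{1}$$

Suppose $I_j$ has $\lambda_j$ levels. Put $a_0=1$ and $a_j=a_{j-1}+\lambda_j$, so that every node of $I_j$ has rank at least $a_{j-1}$. Apply Lemma 5 to each band, and Lemma 6 to the union of the resulting branchings. After dividing by $K/2$, we obtain
$$\sum_{j=1}^t\frac{a_{j-1}}{\lambda_j}\le8K.$$

Let $y_j=\ln(a_j/a_{j-1})$. Then $\sum_jy_j\le\ln(N+1)$. Also $y_j\ge\lambda_j/a_j$, so $1/y_j\le1+a_{j-1}/\lambda_j$. By Cauchy–Schwarz,
$$t^2\le\Big(\sum_jy_j\Big)\Big(\sum_j\frac1{y_j}\Big)\le(t+8K)\ln(N+1)\le9K\ln(N+1).$$
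Now (1) gives $N<12K^{3/2}\sqrt{\ln(N+1)}$. The claim follows because $12^{2/3}<6$. $\square$

### 3.2 A NETWORK WITH FEW REPRESENTABLE SETS

The matching construction consists of many grids. An observed node in one grid serves as a witness for pairs in other grids. The more grids a representable set meets, the less freedom it has within each.

Let $q\ge1$, $m=2^q$ and $k=mq$, and write $[m]=\{1,\dots,m\}$. Take disjoint copies $B_1,\dots,B_k$ of $[m]^2$. Within each copy, draw $p\to p'$ whenever $p\ne p'$ and $p\le p'$ in both coordinates.

For each unordered pair $\{i,j\}$, add a parentless node $s_{ij}$. Choose for it a target in $\{i,j\}$, an axis $\sigma\in\{1,2\}$ and a threshold $\theta\in[m]$. If the target is $i$, the children of $s_{ij}$ are
$$B_j\ \cup\ \{p\in B_i:p_\sigma\ge\theta\},$$
and we say that $j$ *cuts* $i$ at $(\sigma,\theta)$. The resulting DAG has $N_q=km^2+\binom k2=\Theta(m^3q)$ nodes.

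Let $J\subseteq[k]$ and $i\in J$. A possibly empty integer interval $E\subseteq[m]$ is *uncut on axis $\sigma$* if no $j\in J$ cuts $i$ at $(\sigma,\theta)$ with $\theta\in E$. Let $\gamma_i(J)$ be the largest size of an interval that is uncut on at least one axis.

**Lemma 7.** *The targets, axes and thresholds can be chosen so that*
$$\sum_{i\in J}\gamma_i(J)\le48\,m\ln m\qquad\text{for every }J\subseteq[k].$$

*Proof.* Choose independently and uniformly among the $4m$ options for each pair. The inequality always holds when $|J|\le1$.

Fix $J$ of size $z\ge2$. For each $i\in J$, fix an axis $\sigma_i$ and an interval $E_i$, with $\sum_i|E_i|>48m\ln m$. A pair $\{i,j\}\subseteq J$ cuts one of its two prescribed intervals, on the prescribed axis, with probability $(|E_i|+|E_j|)/(4m)$. So all the intervals remain uncut with probability at most
$$\exp\Big(-\frac{z-1}{4m}\sum_{i\in J}|E_i|\Big)\le m^{-6z}.$$
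There are at most $k^z(2m^2)^z\le m^{5z}$ choices of $J$, axes and intervals. The total failure probability is at most $\sum_{z\ge2}m^{-z}<1$. $\square$

Fix such a choice, and call the DAG $\mathcal G_q$. For an integer $\gamma\ge1$, call $T\subseteq[m]^2$ *$\gamma$-thin* if there are no points $b,c\in T$ and $u\in[m]^2\setminus T$ with
$$u\le b,\qquad u\le c,\qquad b_1\ge c_1+\gamma,\qquad c_2\ge b_2+\gamma. \tag{2}$$

**Lemma 8.** *Let $S$ be representable in $\mathcal G_q$, and let $J=\{i:S\cap B_i\ne\emptyset\}$. For each $i\in J$, the set $S\cap B_i$ is $(\gamma_i(J)+1)$-thin.*

*Proof.* Suppose (2) holds in $B_i$ with $\gamma=\gamma_i(J)+1$. Then $u$ is a hidden common parent of $b$ and $c$. The interval $\{c_1+1,\dots,b_1\}$ is too large to be uncut, so some $j\in J$ cuts $i$ at $(1,\theta)$ with $c_1<\theta\le b_1$.

Take $a\in S\cap B_j$. The node $s_{ij}$ is a parent of both $a$ and $b$, so $a\not\perp b\mid\emptyset$. It is also the only possible common ancestor of $a$ and $c$. But its descendants in $B_i$ all have first coordinate at least $\theta$, so $a\perp c\mid\emptyset$. Thus $a$ is a witness for $(b,c)$.

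The same argument on the second axis gives a witness for $(c,b)$, contradicting Lemma 3. $\square$

**Lemma 9.** *There are at most $2^{10\gamma mq}$ $\gamma$-thin subsets of $[m]^2$.*

*Proof.* Given a $\gamma$-thin set $T$, let $U=\{p:p\ge u\text{ for some }u\in[m]^2\setminus T\}$. This set is upward closed, so it has at most $\binom{2m}m\le2^{2m}$ possible values. Every point outside $U$ belongs to $T$. We fix $U$ and count the possibilities for $T\cap U$.

*Partitioning $U$ into rectangles.* The dyadic intervals are those obtained from $[m]$ by repeated halving. For such an interval $I$, let $I^+$ be the interval of which it is a half, and put
$$Y(I)=\{y:I\times\{y\}\subseteq U\},\qquad Q_I=I\times\big(Y(I)\setminus Y(I^+)\big),$$
with $Y([m]^+)=\emptyset$. Each $Y(I)$ is a final segment of $[m]$, so $Q_I$ is a rectangle. These rectangles partition $U$: a point $(x,y)\in U$ lies in $Q_I$ exactly when $I$ is the largest dyadic interval with $x\in I$ and $y\in Y(I)$.

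Fix one of the $q+1$ dyadic lengths. The corresponding rectangles have total width at most $m$. If $I\ne[m]$ and row $y$ meets $Q_I$, then $I$ is the right half of $I^+$, and the first point of $U$ in that row has its first coordinate in $I^+$. This determines $I$. So their total height is also at most $m$. Over all lengths, the widths and heights sum to at most $2m(q+1)$.

*Counting within one rectangle.* Let $Q$ be a nonempty rectangle of the partition. Its lowest corner lies in $U$, so some point outside $T$ lies coordinatewise below all of $Q$. Hence no $b,c\in T\cap Q$ satisfy the last two inequalities of (2).

Translate $Q$ to $[w]\times[h]$. Let $\mu(x)$ be the largest second coordinate of a point of $T\cap Q$ whose first coordinate is at most $x$, or $0$ if there is no such point. This function is nondecreasing, so there are at most $\binom{w+h}{w}\le2^{w+h}$ possibilities for it. Every $(x,y)\in T\cap Q$ satisfies
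$$\mu(x-\gamma)-\gamma<y\le\mu(x).$$
Given $\mu$, the number of points satisfying this condition is at most
$$\sum_{x=1}^w\big(\mu(x)-\mu(x-\gamma)+\gamma\big)\le\gamma(h+w).$$
Therefore $T\cap Q$ has at most $2^{(\gamma+1)(w+h)}$ possible values.

Multiplying over the rectangles and the choices of $U$, the binary logarithm of the number of $\gamma$-thin sets is at most $2m+2(\gamma+1)m(q+1)\le10\gamma mq$. $\square$

**Theorem 2.** *We have $\log_2R_N=O\big(N^{2/3}(\ln N)^{4/3}\big)$. Together with Theorem 1, this gives*
$$R_N=2^{N^{2/3+o(1)}}.$$

*Proof.* A representable set of $\mathcal G_q$ is specified by the nodes $s_{ij}$ it contains, the set $J$ of grids it meets, and its intersections with those grids. Lemmas 7–9 give
$$\log_2R(\mathcal G_q)\le\binom k2+k+10mq\,(48m\ln m+k)=O(m^2q^2)=O\big(N_q^{2/3}(\ln N_q)^{4/3}\big).$$

For general $N$, take the least $q$ with $N_q\ge N$, so that $N_q=O(N)$. Keep the first $N$ nodes of a topological order of $\mathcal G_q$. They form an ancestral set, so d-separations among them are unchanged. Every representable set of this subgraph is thus representable in $\mathcal G_q$. $\square$

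### 3.3 VALID ORDERS FOR ITERATIVE LEARNING

A shallow network has many topological orders. A deep network has a long path, whose nodes can be inserted in any order. Algorithm 1 combines these two sources of freedom.

---

**Algorithm 1:** Path-First Ordering

**Input:** A DAG $\mathcal G$ with levels $L_1,\dots,L_h$
**Output:** An order of $\mathcal X$

1. Fix a longest directed path $C$.
2. List the nodes of $C$ in any order.
3. For $i=1,\dots,h$, append the nodes of $L_i\setminus C$ in any order.

---

**Lemma 10.** *For sufficiently large $N$, every DAG on $N$ nodes has at least $M^N$ valid orders, where $M=\ln N-4\ln\ln N-1$.*

*Proof.* Every prefix produced by Algorithm 1 is the union of an ancestral set and a subset of $C$. A hidden node has no descendant in that ancestral set, so its descendants in the prefix form a chain. By Lemma 2(a), the order is valid.

The path $C$ meets each level once, so there are $h!\prod_i(|L_i|-1)!$ such orders. We have $\ln h!\ge h\ln h-h$ and $\ln((w-1)!)\ge w\ln w-w-\ln w$. The last expression is convex in $w$. With $x=N/h\ge1$, Jensen's inequality gives
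$$\frac1N\ln V(\mathcal G)\ge\ln x-1+\frac{\ln N-2\ln x-1}{x}.$$
If $x\le(\ln N)^2$, the right side is at least $\ln x-1+M/x\ge\ln M$. Otherwise, since $2\ln x+1\le2x$, it is at least $2\ln\ln N-3$. This exceeds $\ln M$ for large $N$. $\square$

For the upper bound, let $w=\lceil\ln N\rceil\ge3$ and $h=\lceil N/w\rceil$. Arrange $N$ nodes in layers $L_1,\dots,L_h$, all of size $w$ except possibly the last. Write $(i,j)$ for the $j$th node of $L_i$. The DAG $\mathcal L_N$ has the following edges, whenever both ends exist:

1. $(i,j)\to(i+1,j')$, except when both $i\le2$ and $j=j'$;
2. $(i,j)\to(i+3,j)$.

Given an order, let $v_i$ be the last node of $L_i$ in that order. Call a node of $L_{i+1}$ *early* if it precedes $v_i$. Write $L_{\le i}=L_1\cup\dots\cup L_i$.

**Lemma 11.** *In a valid order of $\mathcal L_N$, the following hold for $1\le i<h$.*

*(a) The node $v_i$ is the last node of $L_{\le i}$.*

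*(b) The layer $L_{i+1}$ has at most two early nodes if $i\le2$, and at most one if $i\ge3$.*

*Proof.* Statement (a) holds for $i=1$. If both statements hold for $i$ and $i+1<h$, then (a) holds for $i+1$, because $|L_{i+1}|\ge3$. It remains to derive (b) from (a).

Let $S$ be the prefix preceding $v=v_i$. By (a), it contains $L_{\le i}\setminus\{v\}$. If (b) fails, $S$ contains two children $b=(i+1,j)$ and $c=(i+1,j')$ of $v$. Put
$$a=\begin{cases}(i,j')&\text{if }i\le2,\\(i-2,j)&\text{if }i\ge3.\end{cases}$$
In both cases $a$ is a parent of $b$, but a parent of neither $c$ nor $v$. In particular, $a\ne v$. Let $Z=L_{\le i}\setminus\{v,a\}$. The edge $a\to b$ gives $a\not\perp b\mid Z$.

An active path from $c$ to $a$ given $Z$ would stay in the ancestral set $L_{\le i}\cup\{c\}$. There, every edge between $\{c,v\}$ and the other nodes points into $\{c,v\}$. The first node of the path outside $\{c,v\}$ would thus be a parent of $c$ or $v$. It cannot be $a$, so it would be a non-collider in $Z$, blocking the path. Hence $a\perp c\mid Z$.

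So $(b,c)$ has a witness, and by symmetry so does $(c,b)$. Their common parent $v$ is hidden. By Lemma 3, $S$ is not representable, a contradiction. $\square$

**Theorem 3.** $V_N=\big(\ln N+O(\ln\ln N)\big)^N$.

*Proof.* Lemma 10 gives the lower bound. By Lemma 11, a valid order of $\mathcal L_N$ has at most $h+1$ early nodes, and its other nodes appear layer by layer. Within each layer, the early nodes come first. The order is therefore determined by the relative order within each layer, the number of early nodes in each layer, and the positions of the early nodes. Hence
$$V(\mathcal L_N)\le(w!)^h\,3^h\,N^{h+1}.$$
Since $h\le N/w+1$,
$$V(\mathcal L_N)^{1/N}\le(3\,w!)^{1/w}\cdot N^{1/w}\cdot(3\,w!\,N^2)^{1/N}.$$
By Stirling's formula, the first factor is $w/e+O(\ln w)$. The second is at most $e$, and the third is $1+O((\ln N)^2/N)$. Their product is at most $\ln N+O(\ln\ln N)$. $\square$

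## 4 COMPARISON OF THE RESULTS

Table 1 compares the theorems with what stricter requirements guarantee. The middle row comes from the directed path, where a subset must be an interval for its induced subgraph to be a P-map.

Table 1: Minimum counts over all networks on $N$ variables

| Requirement on a subset | Subsets | Orders whose prefixes all qualify |
|---|---|---|
| It is ancestral | $N+1$ | $1$ |
| Its induced subgraph is a P-map | $O(N^2)$ | at most $2^{N-1}$ |
| It has some P-map | $2^{N^{2/3+o(1)}}$ | $(\ln N+O(\ln\ln N))^N$ |

Having few valid orders does not imply having few representable sets. Call a representable set a *dead end* if the remaining variables cannot be added one at a time through representable sets.

**Proposition 1.** *The network $\mathcal L_N$ has $2^{N-o(N)}$ representable sets, and all but $2^{o(N)}$ of them are dead ends.*

*Proof.* For $i\ge4$ and $j\ge2$, the network contains the path $(3,1)\to\cdots\to(i-1,1)\to(i,j)$. By Lemma 2(b), every set of such nodes $(i,j)$ is representable. There are at least $N-3w-h=N-o(N)$ of these nodes.

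Any representable set can be reached from $\emptyset$ through representable sets, by following a topological order of its own P-map. So a representable set that is not a dead end is a prefix of a valid order.

For a proper prefix, consider the first layer that it does not fully contain. By Lemma 11, all its nodes in later layers are early, and there are at most two per layer. The number of possible prefixes is thus at most $1+h\,2^w(w+1)^{2h}=2^{o(N)}$. $\square$

## 5 CONCLUSION

A P-map on $N$ variables forces $2^{N^{2/3+o(1)}}$ marginals to have P-maps and forces $(\ln N+O(\ln\ln N))^N$ insertion orders to be valid. Some networks have no more. These counts describe when the assumption behind the extension step holds. They do not measure the number of independence tests an order requires, and they do not imply that an invalid order produces a wrong final graph.

Two questions remain. Our bounds on $\log_2R_N$ differ by a factor of order $(\ln N)^{5/3}$, and the correct logarithmic factor is unknown. Both constructions also have growing in-degree, although it is only logarithmic in $\mathcal L_N$, so the minima over bounded-degree networks may be larger.
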